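\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Safety for Parameterized\\
Convex Sets Using a Single Closest Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot must keep its whole body clear of obstacles. Usevitch and Sahleen achieve this by rounding convex sets with the log-sum-exp function and using the squared distance between the rounded sets as a control barrier function (CBF). Their analysis inverts a Karush--Kuhn--Tucker (KKT) Jacobian, applies the implicit function theorem, and ends with a comparison lemma. This paper gives a shorter proof that uses only calculus and elementary convexity. The distance is differentiated by two estimates at one closest pair, with no information about the closest pairs at nearby parameters. The same estimates apply when the sets touch or overlap, and safety follows from the sign of one derivative. Examples show that a constant in the original construction and a hypothesis of the original Jacobian theorem need correction. We correct both and determine exactly when the Jacobian is invertible.
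\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn a safety requirement into a linear inequality on the control input \cite{ames}. For a body that occupies a region of space, the natural barrier is its distance to an obstacle. This distance can fail to be differentiable, and early treatments of polytopes therefore used nonsmooth barriers \cite{duality}. Usevitch and Sahleen \cite{us} instead round each set with the log-sum-exp function. Their main result has three parts: the KKT Jacobian of the rounded distance problem is invertible \cite[Thm.~2]{us}, the squared distance is differentiable \cite[Cor.~1]{us}, and inputs that obey the barrier inequality are safe \cite[Thm.~3]{us}.

The proofs of differentiability known to us first study how optimal points move with the parameters. The implicit function theorem serves this purpose in \cite{us}, and for a related scaling factor in \cite{dai,wei}. The closest earlier result is that of Thirugnanam, Zeng, and Sreenath \cite[Thm.~5.3]{strong}, who obtain the gradient at positive distance through a second-order sufficiency condition and sensitivity theorems for KKT points. Chen et al.\ \cite{gjk} derive the gradient by a short squeeze argument, which is limited to rigid bodies and quotes the continuity of the closest pair from earlier work. General envelope theorems \cite{golshtein,bs,ms} allow the sets to deform, but pass to a limit along solutions of the perturbed problems.

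Can the study of moving optimal points be skipped? This paper shows that it can. Its contributions are the following.
\begin{itemize}
\item We prove differentiability and safety from a single closest pair. No implicit function theorem, duality theorem, continuity of optimal points, or comparison lemma is needed. The sets may deform, and the disjointness hypotheses of \cite[Cor.~1, Thm.~3]{us} are dropped.
\item We prove in a few lines that the KKT Jacobian is invertible exactly when the \emph{rounded} sets are disjoint. Neither of the other two results depends on this one.
\end{itemize}
The statements of \cite{us} cannot be proved exactly as printed. The rounding level $\log q$ must be $\log(q+1)$ to guarantee that a rounded set contains the original, and disjointness of the \emph{original} sets does not make the Jacobian invertible. We give counterexamples to both points and treat both levels.

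The ingredients are classical, and we claim only their arrangement into a short proof, together with the corrections. The gradient formula is the usual envelope formula. Estimating an optimal value from above by feasible points and from below by a Lagrangian is standard \cite{gt,bs}. So are trapping a convex minimizer inside a sphere \cite{hp}, testing a KKT matrix against a null vector \cite[Lemma~16.1]{nw}, and using the barrier inequality outside the safe set \cite{xu}.

Section~\ref{sec:notation} fixes the setting, Section~\ref{sec:main} proves the three theorems, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the Appendix. No proof relies on a cited result.

\section{Notation and Problem Formulation}
\label{sec:notation}

Norms are Euclidean and $\eps>0$ is fixed. The symbols $\nabla$ and $\nabla^2$ act on spatial variables, while $\nabla_\theta$ acts on parameters. We abbreviate positive definite to PD.

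\begin{define}
\label{def:regular}
A family of sets
\[
S(\lambda)=\{x\in\R^N: F^k(x,\lambda)\le0,\ k=1,\dots,q\},
\]
with $\lambda\in\R^M$, is \emph{regular} if:
\begin{enumerate}
\item each $S(\lambda)$ is compact and has nonempty interior;
\item each $F^k$ is $C^1$ in $(x,\lambda)$, and is convex and $C^2$ in $x$;
\item the vectors $\nabla F^1,\dots,\nabla F^q$ span $\R^N$ at every $(x,\lambda)$.
\end{enumerate}
\end{define}

These conditions come from Assumptions~2 and~3 of \cite{us}. We ask for fewer derivatives of $\nabla F^k$. We also make explicit that $F^k$ is $C^1$ in the parameter, which \cite{us} uses when it applies the implicit function theorem.

\begin{define}
For a level $\kappa\in\{q,q+1\}$, let
\begin{align*}
\psi&=\frac1\eps\log\Big(1+\sum_{k}e^{\eps F^k}\Big)-\frac{\log\kappa}{\eps},\\
\phi&=\frac{e^{\eps\psi}-1}{\eps}
=\frac1{\eps\kappa}\Big(1-\kappa+\sum_k e^{\eps F^k}\Big).
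\end{align*}
The \emph{rounded set} is
\[
C(\lambda)=\{x:\psi(x,\lambda)\le0\}=\{x:\phi(x,\lambda)\le0\}.
\]
\end{define}

The function $\psi$ is the constraint used in \cite{us}. We work with $\phi$, whose Hessian is a sum of visibly nonnegative terms. Wherever $\phi=0$, the chain rule gives
\begin{equation}
\label{eq:chain}
\nabla\psi=\nabla\phi,\qquad
\nabla^2\psi=\nabla^2\phi-\eps\,\nabla\phi\,\nabla\phi\T .
\end{equation}

\begin{lemma}
\label{lem:round}
For a regular family, $\nabla^2\phi$ is PD everywhere and $C(\lambda)$ is compact. If $C(\lambda)$ has more than one point, then $\nabla\phi(x,\lambda)\ne0$ whenever $\phi(x,\lambda)=0$. If $\kappa=q+1$, then $S(\lambda)\subseteq C(\lambda)$, so $C(\lambda)$ has more than one point.
\end{lemma}

\begin{note}
The inclusion $S\subseteq C$ is asserted in \cite[Lemma~3]{us} for $\kappa=q$. However, the logarithm contains $q+1$ terms, and the inclusion can fail (Example~\ref{ex:level}). For $\kappa=q+1$ and affine $F^k$, the set $C$ is the padded polytope of \cite[Sec.~VI-A]{wei}.
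\end{note}

\subsection{Problem Formulation}

An ego set $S_E(\lambda_E)$ moves according to
\begin{equation}
\label{eq:dyn}
\dot\lambda_E=f(\lambda_E)+g(\lambda_E)u
\end{equation}
among obstacles $S_j(\lambda_j(t))$, $j=1,\dots,J$. The subscripts $E$ and $j$ carry over to $q,\kappa,\psi,\phi$, and $C$. The following assumption is in force throughout.

\begin{assume}
\label{as:sets}
The families $S_E,S_1,\dots,S_J$ are regular, and at each time the obstacles cover the unsafe set.
\end{assume}

\begin{problem}
\label{prob}
Give constraints on $u$ under which the ego set never meets the unsafe set.
\end{problem}

\section{Main Results}
\label{sec:main}

Fix an obstacle $j$ and let $i$ range over $\{E,j\}$. Write $\theta=(\lambda_E,\lambda_j)$, and regard $\psi_i,\phi_i,C_i$ as depending on $\theta$. For $x=(x_E,x_j)\in\R^{2N}$, put $Q(x)=\frac12\nrm{x_E-x_j}^2$ and
\begin{equation}
\label{eq:dist}
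d(\theta)=\min\{Q(x): x_E\in C_E(\theta),\ x_j\in C_j(\theta)\}.
\end{equation}
This is the function $d_\eps^+$ of \cite{us}. A minimizer $z=(z_E,z_j)$ is a \emph{closest pair}.

\subsection{Closest Pairs and Their Multipliers}

Let $a_i=\nabla\phi_i(z_i,\theta)$. The KKT conditions for a feasible pair $z$ and multipliers $\mu=(\mu_E,\mu_j)$ are
\begin{equation}
\label{eq:kkt}
\begin{gathered}
\mu_Ea_E=z_j-z_E=-\mu_ja_j,\\
\mu_i\ge0,\qquad \mu_i\phi_i(z_i,\theta)=0.
\end{gathered}
\end{equation}
By \eqref{eq:chain}, they are unchanged if $\psi_i$ replaces $\phi_i$. With $\mu$ held fixed, define for every parameter $\theta'$
\[
\Lambda(x,\theta')=Q(x)+\sum_i\mu_i\phi_i(x_i,\theta').
\]
This function is convex in $x$, and it is at most $Q(x)$ when $x$ is feasible at $\theta'$.

\begin{lemma}
\label{lem:pair}
(a) If $C_E(\theta)$ and $C_j(\theta)$ each have more than one point, there is a closest pair $z$. It satisfies \eqref{eq:kkt} with $\mu=0$ if $z_E=z_j$, and with $\mu_i=\nrm{z_E-z_j}/\nrm{a_i}$ otherwise.

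(b) If a feasible $z$ satisfies \eqref{eq:kkt} and $z_E\ne z_j$, then $\mu_i>0$, $a_i\ne0$, and $\phi_i(z_i,\theta)=0$ for both $i$. Moreover, $\Lambda(\cdot,\theta)$ has a PD Hessian and attains its minimum $d(\theta)$ only at $z$, which is the only closest pair.
\end{lemma}

\subsection{The KKT Jacobian and Differentiability of the Distance}

The Jacobian in \cite[Thm.~2]{us} is the derivative in $(x,\mu)$ of
\[
\mathcal G(x,\mu,\theta)=
\begin{bmatrix}
\nabla\big(Q(x)+\sum_i\mu_i\psi_i(x_i,\theta)\big)\\[2pt]
\big(\mu_i\psi_i(x_i,\theta)\big)_i
\end{bmatrix}.
\]

\begin{theorem}
\label{thm:jac}
At either level, let $z$ be a closest pair and let $\mu$ satisfy \eqref{eq:kkt}. The Jacobian of $\mathcal G$ at $(z,\mu)$ is invertible if and only if $C_E(\theta)\cap C_j(\theta)=\emptyset$.
\end{theorem}

\begin{proof}
Suppose the sets are disjoint, so that Lemma~\ref{lem:pair}(b) applies. Put $H=\nabla^2\Lambda(z,\theta)$, and let $B$ be the $2\times2N$ matrix with rows $(a_E\T,0)$ and $(0,a_j\T)$. By \eqref{eq:chain}, the Jacobian is
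\[
\begin{bmatrix}
H-\eps B\T\diag(\mu)B & B\T\\
\diag(\mu)B & 0
\end{bmatrix}.
\]
A null vector $(v,w)$ has $Bv=0$, and hence $Hv+B\T w=0$. Multiplying by $v\T$ gives $v\T Hv=0$, so $v=0$. Then $w_ia_i=0$ for both $i$, so $w=0$.

If the sets meet, then $z_E=z_j$ and $\mu_ia_i=0$. If some $\mu_i>0$, then $\psi_i$ and $\nabla\psi_i$ vanish at $z_i$, so the Jacobian has a zero row. If $\mu=0$, it annihilates $(y,y,0)$ for every $y\in\R^N$.
\end{proof}

We now differentiate the distance, without using Theorem~\ref{thm:jac}. The hypothesis below is Slater's condition for \eqref{eq:dist}, on which \cite{us} also relies. At the levels $\kappa_i=q_i+1$ it holds for every $\theta$.

\begin{theorem}
\label{thm:diff}
Suppose $C_E(\theta)$ and $C_j(\theta)$ each have more than one point, and take $(z,\mu)$ from Lemma~\ref{lem:pair}(a). Then $d$ is differentiable at $\theta$, with gradient
\begin{equation}
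\label{eq:grad}
p=\sum_i\mu_ib_i,\qquad b_i=\nabla_\theta\phi_i(z_i,\theta).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eta>0$ and let $\delta$ be a small change of parameter.

\emph{Upper bound.} If $\phi_i(z_i,\theta)=0$, then $a_i\ne0$ by Lemma~\ref{lem:round}, and we move $z_i$ along its normal by
\[
v_i=-\big(b_i\T\delta+\eta\nrm\delta\big)\,a_i/\nrm{a_i}^2 .
\]
This gives $\phi_i(z_i+v_i,\theta+\delta)=-\eta\nrm\delta+o(\nrm\delta)$. If $\phi_i(z_i,\theta)<0$, then $\mu_i=0$ and we take $v_i=0$. For small $\delta$, the pair $z+v$ is therefore feasible at $\theta+\delta$. By \eqref{eq:kkt},
\begin{align*}
d(\theta+\delta)&\le Q(z+v)=d(\theta)-\sum_i\mu_ia_i\T v_i+Q(v)\\
&=d(\theta)+p\T\delta+\eta(\mu_E+\mu_j)\nrm\delta+O(\nrm\delta^2).
\end{align*}

\emph{Lower bound.} We claim that for small $\delta$,
\[
d(\theta+\delta)\ge d(\theta)+p\T\delta-\eta\nrm\delta .
\]
If $d(\theta)=0$, this holds because $p=0$ and $d\ge0$. Otherwise, since $\nabla_\theta\Lambda(z,\theta)=p$, we can choose a closed ball $U$ centered at $z$ on which $\nrm{\nabla_\theta\Lambda-p}\le\eta$ for all parameters near $\theta$. By Lemma~\ref{lem:pair}(b), $\Lambda(\cdot,\theta)$ is strictly larger on the sphere $\partial U$ than at $z$. The sphere is compact, so the same is true of $\Lambda(\cdot,\theta+\delta)$ for small $\delta$. This convex function thus attains its global minimum at some $y\in U$. By the mean value theorem,
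\begin{align*}
d(\theta+\delta)\ge\Lambda(y,\theta+\delta)
&\ge\Lambda(y,\theta)+p\T\delta-\eta\nrm\delta\\
&\ge d(\theta)+p\T\delta-\eta\nrm\delta .
\end{align*}

Since $\eta$ was arbitrary, $d(\theta+\delta)=d(\theta)+p\T\delta+o(\nrm\delta)$.
\end{proof}

\begin{remark}
Smooth dependence of the closest pair is not needed below, but it can be recovered as in \cite{us}. Suppose each $\nabla F^k$ is $C^1$ and $d(\theta)>0$ in Theorem~\ref{thm:diff}. Theorem~\ref{thm:jac} and the implicit function theorem extend $(z,\mu)$ to a local $C^1$ solution of $\mathcal G=0$. Its multipliers stay positive, so both constraints stay active, and by Lemma~\ref{lem:pair}(b) it gives the closest pair. In particular, the gradient \eqref{eq:grad} is continuous near $\theta$.
\end{remark}

\subsection{Safety of the Admissible Control Inputs}

Write $d_j$ for the function \eqref{eq:dist} of obstacle $j$, fix a margin $R>0$, and put $h_j=d_j-R$. The quadratic program of \cite{us} selects an input from the set $K$ of all $u$ such that
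\begin{equation}
\label{eq:cbf}
\frac{\partial h_j}{\partial\lambda_E}\big(f(\lambda_E)+g(\lambda_E)u\big)
+\frac{\partial h_j}{\partial\lambda_j}\dot\lambda_j\ge-\alpha_j(h_j)
\end{equation}
for $j=1,\dots,J$. Each $\alpha_j$ is an extended class-$\mathcal K$ function. We use only that $\alpha_j(s)<0$ for $s<0$. The next theorem solves Problem~\ref{prob}.

\begin{theorem}
\label{thm:safe}
Suppose every rounded set contains its original, as it does at the level $\kappa=q+1$. Let $t_0<t_1$, and let $\lambda_E,\lambda_1,\dots,\lambda_J$ be continuous on $[t_0,t_1]$ and differentiable on $[t_0,t_1)$. If \eqref{eq:dyn} holds with $u(t)\in K$ for all $t\in[t_0,t_1)$, then $D_j(t)=d_j(\lambda_E(t),\lambda_j(t))$ satisfies
\[
D_j(t)\ge\min\{D_j(t_0),R\}>0
\]
for all $j$ and all $t\in[t_0,t_1]$. In particular, the ego set is disjoint from the unsafe set throughout $[t_0,t_1]$.
\end{theorem}

\begin{proof}
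Theorem~\ref{thm:diff} applies at every parameter. By the chain rule and \eqref{eq:cbf}, on $[t_0,t_1)$ we have
\begin{equation}
\label{eq:sign}
D_j(t)<R\ \Longrightarrow\ \dot D_j(t)>0 .
\end{equation}
The gradient of $d_j$ vanishes wherever $d_j=0$, so \eqref{eq:sign} forces $D_j(t_0)>0$. Given $t<t_1$, let $s$ minimize $D_j$ on $[t_0,t]$. Either $s=t_0$, or $\dot D_j(s)\le0$ and then $D_j(s)\ge R$ by \eqref{eq:sign}. This proves the bound for $t<t_1$, and continuity extends it to $t_1$. Thus $C_E$ misses every $C_j$, so $S_E$ misses every $S_j$. Assumption~\ref{as:sets} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:safe} covers the Lipschitz controllers of \cite[Thm.~3]{us}. The comparison lemma used there requires $h_j\ge0$ at time $t_0$, which initial disjointness does not supply. The proof above needs neither condition, because \eqref{eq:cbf} has no solution when the rounded sets meet.
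\end{remark}

\section{Examples}
\label{sec:examples}

The following examples show that both departures from the statements of \cite{us} are necessary. All their families are regular.

\begin{example}[Disjoint originals do not suffice]
Let $N=2$ and $\eps=\log4$. In coordinates $(x_1,x_2)$, describe a square by the four functions $\pm(x_1-\lambda)-1$ and $\pm x_2-1$. The squares with $\lambda=\frac32$ and $\lambda=-\frac32$ are at distance $1$. For each of them, at the origin,
\[
1+\sum_ke^{\eps F^k}=1+2+\tfrac1{32}+\tfrac14+\tfrac14<4 .
\]
The rounded sets therefore meet at both levels, and the Jacobian is singular by Theorem~\ref{thm:jac}. Hence the disjointness hypothesis of \cite[Thm.~2]{us} must refer to the rounded sets.
\end{example}

\begin{example}[The level $\kappa=q$ does not suffice]
\label{ex:level}
Let $N=1$, describe $[\lambda-1,\lambda+1]$ by $\pm(x-\lambda)-1$, and take $\kappa=q=2$. Then
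\[
C(\lambda)=\{x:\cosh(\eps(x-\lambda))\le e^\eps/2\}.
\]
For $\eps<\log2$ this set is empty, so $d$ is not even finite. For $\eps=\log4$ it is $[\lambda-\rho,\lambda+\rho]$ with $0<\rho<1$, because $\cosh\eps=\frac{17}8>2$.

In the latter case, let the unsafe set be the fixed obstacle $[-1,1]$. Take $\dot\lambda_E=u\equiv-1$, $\lambda_E(0)=3$, and $R=(1-\rho)^2$. For $0\le t\le1$ we have $d_1=\frac12(\lambda_E-2\rho)^2$, so $h_1\ge R$ and $\dot h_1\ge-3$. Thus \eqref{eq:cbf} holds with $\alpha_1(s)=3s/R$. Yet the ego set, initially clear of the obstacle, meets it at $t=1$. Hence \cite[Thm.~3]{us} fails at the printed level.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The differentiability and safety guarantees of \cite{us} hold once the rounding level is corrected, and one closest pair suffices to prove them. Moving the pair along its normals bounds the distance from above, and freezing its multipliers bounds the distance from below. Invertibility of the KKT Jacobian is a separate fact, equivalent to disjointness of the rounded sets.

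\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
Fix $\lambda$. For $v\ne0$,
\[
v\T\nabla^2\phi\,v=\frac1\kappa\sum_ke^{\eps F^k}
\Big(v\T\nabla^2F^kv+\eps\,(v\T\nabla F^k)^2\Big)>0,
\]
since the $F^k$ are convex and their gradients span $\R^N$. A point with $\phi=0$ and $\nabla\phi=0$ is therefore the strict global minimizer of $\phi$, and so is the only point of $C$.

For compactness, let $F=\max_kF^k$ and take an open ball that contains $S$, with center $c\in S$ and radius $r$. On its boundary $F$ has a minimum $m>0$. As $F(c)\le0$, convexity gives $F(x)\ge m\nrm{x-c}/r$ outside the ball. Since $F\le(\log\kappa)/\eps$ on the closed set $C$, this set is compact.

Finally, $1+\sum_ke^{\eps F^k}\le q+1$ on $S$, which gives $S\subseteq C$ when $\kappa=q+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
(a) A closest pair exists by compactness, and the case $z_E=z_j$ is immediate. Otherwise let $n$ be the unit vector from $z_E$ toward $z_j$. A small step from $z_E$ in a direction $w$ with $n\T w>0$ decreases $Q$, so it must leave $C_E$. Hence $\phi_E(z_E,\theta)=0$, and $a_E\ne0$ by Lemma~\ref{lem:round}. If $w=n-a_E/\nrm{a_E}$ were nonzero, we would have $n\T w>0$ and $a_E\T w<0$, and the step would stay in $C_E$. So $a_E/\nrm{a_E}=n$. By symmetry $a_j/\nrm{a_j}=-n$, and \eqref{eq:kkt} follows.

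(b) By \eqref{eq:kkt}, $\mu_ia_i\ne0$. Thus $\mu_i>0$, $a_i\ne0$, and $\phi_i(z_i,\theta)=0$. By Lemma~\ref{lem:round} and the convexity of $Q$, the Hessian of $\Lambda(\cdot,\theta)$ is PD. Its gradient vanishes at $z$ by \eqref{eq:kkt}, so $z$ is its unique minimizer. Every feasible $x\ne z$ then has $Q(x)\ge\Lambda(x,\theta)>\Lambda(z,\theta)=Q(z)$.
\end{proof}

\end{document}
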